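# Limits of Inference on Lattice Spatial Panel Networks without Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given strong instruments, Chernozhukov, Huang and Wang estimate sparse errors in a recorded spatial weights matrix at rates polynomial in the sparsity. Their extension to nonlinear moments rests on an identification condition that they leave open. We study what second moments can deliver when instruments are weak or absent. The recorded network is the nearest-neighbor lattice on an $m$-dimensional torus with $p$ units. Shocks are Gaussian and independent across units and over $n$ periods, with $\log p=n^{o(1)}$. At most $s$ units have the weights of their recorded links wrong, each by a factor of at most $e^{\eta}$. Without instruments, the errors are identified even when $s$ is a small fixed fraction of $p$. For fixed $\eta$, however, uniformly consistent estimation is possible only up to $s$ of order $(\log n)^m$, and this order is attained. We also find the exact threshold, $s_n^*=\{\log n/(2\eta)\}^m/m!$, and the minimax exponent below it, in two cases: when $\eta\to0$ with $\eta=n^{-o(1)}$, and when $\eta$ is fixed, $m\ge2$ and the errors lie in one ball of at most $s$ units.

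*Keywords*: identification, minimax lower bound, network misspecification, quadratic moments, spatial panel data

## 1 Introduction

Spatial weights are usually set by a convention, such as equal weights on contiguous regions, and are unlikely to be right for every unit. Lewbel et al. (2024) and Li et al. (2026) study how such errors affect the estimated spillover. De Paula et al. (2025) recover an unknown network from the response of outcomes to covariates. Chernozhukov, Huang and Wang (2021), henceforth CHW, write the true network as $\rho W+\Delta$, with $W$ recorded and $\Delta$ sparse, and develop inference on the entries of $\Delta$. Under an instrument relevance condition, their error bounds are polynomial in the sparsity.

Relevant instruments can be hard to find. In the baseline model of CHW, which has martingale difference shocks and no covariates, lagged outcomes are uncorrelated with the regressors. The standard remedy is to use quadratic moments, which express that the shocks of different units are uncorrelated (Kelejian and Prucha, 2010; Kuersteiner and Prucha, 2020). Outcome covariances have also been used to estimate the weights themselves (Beenstock and Felsenstein, 2012; Bhattacharjee and Jensen-Butler, 2013). With quadratic moments as motivation, Appendix B of CHW treats nonlinear moments under a high-level identification condition, (C2), whose verification is left open.

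In this paper, we ask whether a polynomial allowance for sparsity survives this extension. We take a setting that looks favorable. The recorded network is a regular lattice, every unit's neighbors are recorded correctly, and only the weights of $s$ units are wrong, by factors between $e^{-\eta}$ and $e^\eta$. The system is uniformly stable and the shocks are independent and Gaussian. The answer is negative, and it is governed by
$$\Lambda=\eta\,(m!\,s)^{1/m},\tag{1}$$
where $m$ is the dimension of the lattice.

We make three contributions. First, we construct two networks that disagree on a given link but cannot be told apart without instruments in fewer than roughly $e^{2\Lambda}$ periods. Second, we prove global identification, with an error amplification of at most $C\eta^{-1}e^{C\Lambda}$. Third, we show that the exponent of the construction is exact for arbitrarily placed errors as $\eta\to0$. It is also exact for every admissible $\eta$ when $m\ge2$ and the errors lie in one ball of at most $s$ units. In these cases, and up to lower-order factors, the covariance restrictions are worth as much as an instrument with coefficient $e^{-\Lambda}$. The parameter $\rho$ remains estimable at rate $\sqrt{\log p/n}$ throughout.

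The closest earlier work concerns identification and conditioning. That bilateral autoregressions with different coefficients can share a covariance goes back to Whittle (1954). Drton et al. (2011) show that feedback rules out global identification when the coefficients are unrestricted. A recent preprint (arXiv:2612.18781) observes that on a single directed cycle one weight determines the others recursively. Schulman and Srivastava (2016) construct ill-conditioned semi-Markovian models, and Sankararaman et al. (2019) study the conditioning of acyclic linear models with confounding. Hütter and Rigollet (2019) obtain minimax rates for cyclic models under interventions. Hayes and Levin (2024) find a gap between identification and estimability in linear-in-means models with growing degrees. Our model has bounded degree and no confounding, and is identified at every parameter value. To our knowledge, neither the exponential cost of sparsity in this model nor its exact exponent has appeared before.

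We borrow two ideas. Conjugation by an exponential weight, which drives the construction, is familiar from Combes and Thomas (1973) and Witten (1982). The upper bound uses the argument from linear elasticity that recovers a displacement from its strains along lines.

We use the following notation. For a vector, $|\cdot|_r$ is the $\ell_r$ norm and $|\cdot|=|\cdot|_2$. For a matrix, $|\cdot|_{\max}$ is the largest absolute entry and $|\cdot|_F$ is the Frobenius norm. The positive constants $c,C$, and those implicit in $O(\cdot)$, may change between occurrences. They depend only on $m$, on the bounds in (A3) below, and on $\gamma$ and $\alpha$ where these appear.

Section 2 gives the model and the estimator, and Section 3 states the results. Appendix A contains the proofs, and Appendix B discusses the scope of the results.

## 2 Model and Estimation

### 2.1 Model Specification

The units are the $p=N^m$ points of $(\mathbb Z/N\mathbb Z)^m$, where $m\ge1$ is fixed. Let $\mathcal E=\{\pm e_1,\dots,\pm e_m\}$ be the signed coordinate vectors. The recorded weights are $W_{j,j+e}=1/(2m)$ for $e\in\mathcal E$, and zero otherwise. Thus $m=1$ gives a circle and $m=2$ gives rook contiguity. We observe $(y_t,u_t)\in\mathbb R^{2p}$ for $t=1,\dots,n$, where
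$$y_t=(\rho W+\Delta)y_t+\beta u_t+\varepsilon_t,\qquad \operatorname{Var}(\varepsilon_t)=D=\operatorname{diag}(\sigma_j^2).\tag{2}$$

Write $A=\rho W+\Delta$, $B=\mathbf I-A$ and $\theta=(\rho,\Delta,D,\beta)$. A unit is *misspecified* if its row of $\Delta$ is nonzero. The covariates of other units serve as instruments, and $|\beta|$ measures their strength. When $\beta=0$, the information about $\Delta$ is contained in the precision matrix
$$K=B^\top D^{-1}B .$$

### 2.2 Estimation

Let $\Gamma(\theta)$ be the covariance matrix of $(y_t^\top,u_t^\top)^\top$, and let $\hat\Gamma$ be the sample second moment matrix. For the parameter set $\Theta$ defined below, we use the minimum distance estimator
$$\hat\theta\in\arg\min_{\theta\in\Theta}|\hat\Gamma-\Gamma(\theta)|_{\max}.\tag{3}$$
It combines the linear and quadratic moments. Its role is to show which rates are attainable, and we make no claim about the cost of computing it.

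## 3 Main Results

We impose the following assumptions throughout.

* **(A1)** (Sparsity) At most $s\ge1$ units are misspecified, and $N\ge15m\,s^{1/m}$.
* **(A2)** (Size of the errors) $e^{-\eta}\rho W_{jk}\le A_{jk}\le e^{\eta}\rho W_{jk}$ for all $j,k$.
* **(A3)** (Stability and bounds) $0<\underline\rho\le\rho\le\bar\rho$ and $0<\eta\le\bar\eta$, where $\bar\rho e^{\bar\eta}<1$. Also $1/\bar\sigma\le\sigma_j\le\bar\sigma$ and $|\beta|\le1$.
* **(A4)** (Sampling) The vectors $u_t\sim\mathrm N(0,\mathbf I)$ and $\varepsilon_t\sim\mathrm N(0,D)$, $t=1,\dots,n$, are mutually independent.

Under these assumptions $\Delta$ has at most $2ms$ nonzero entries. All row and column sums of $A$ are at most $\bar\rho e^{\bar\eta}$, so the singular values of $B$ lie in $[1-\bar\rho e^{\bar\eta},2]$.

Given $s$ and $\eta$, let $\Theta$ be the compact set of parameters satisfying (A1)–(A3). Let $L$ be the largest integer for which $\{j\in\mathbb Z^m:|j|_1\le L\}$ has at most $s$ points. Comparing volumes, a ball of radius $r$ contains between $(2r-m)_+^m/m!$ and $(2r+m)^m/m!$ lattice points. Hence
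$$|2\eta L-\Lambda|\le(m+2)\eta .\tag{4}$$
Let $\Theta^\circ\subset\Theta$ contain the parameters whose misspecified units all lie within graph distance $L$ of some unknown unit. The subsets on which $|\beta|=b$ are denoted by $\Theta_b$ and $\Theta_b^\circ$.

### 3.1 Lower Bound

**THEOREM 3.1 (Indistinguishable Networks).** *Assume (A1)–(A4) and fix $\gamma,\alpha\in(0,1)$. For every $n\ge1$, $b\in[0,1]$ and recorded link $(j,k)$, there are $\theta^-,\theta^+\in\Theta_b^\circ$ such that the two laws of the sample are within total variation distance $\alpha$, while*
$$\Delta^-_{jk}=0,\qquad \Delta^+_{jk}\ \ge\ r_n:=c\,\min\Big\{\eta,\ \frac{\eta^{m/2}}{\sqrt n\,\{b+e^{-(1-\gamma)\Lambda}\}}\Big\}.$$
*Both parameters have the same $\rho$, $\beta=b$ and $D=\mathbf I$, and their misspecified units lie within distance $L$ of $j$.*

The hypothesis $\Delta_{jk}=0$ is the one that CHW test. By Theorem 3.1, any test of it with level $\alpha$ over $\Theta_b^\circ$ has power at most $2\alpha$ at $\theta^+$. Any interval with uniform coverage $1-\alpha$ has length at least $r_n$ with probability at least $1-3\alpha$ under $\theta^-$. Knowing $\rho$, $\beta$, $D$ and the region containing the errors does not change this.

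### 3.2 Identification and Consistency

**THEOREM 3.2 (Identification Modulus).** *Let $\theta,\theta'\in\Theta$ have covariance matrices $\Gamma,\Gamma'$ under (A4). Then $|\rho-\rho'|\le C|\Gamma-\Gamma'|_{\max}$. Moreover,*
$$|\Delta-\Delta'|_{\max}\le\frac{C}{\eta}\cdot\frac{|\Gamma-\Gamma'|_{\max}}{|\beta|+e^{-\nu\Lambda}}\tag{5}$$
*holds in each of the following cases:*

*(i) $\nu=\nu_0$, a constant depending only on $m$ and the bounds in (A3);*

*(ii) $\nu=1+\gamma$ for any $\gamma\in(0,1]$, provided $\eta\le\eta_\gamma$, where $\eta_\gamma>0$ does not depend on $s$ or $N$;*

*(iii) $\nu=1$, provided $m\ge2$ and $\theta,\theta'\in\Theta^\circ$.*

In particular, $(\rho,\Delta)$ is identified at $\beta=0$ even if a fraction $(15m)^{-m}$ of the units is misspecified. No unit or link has to be known to be correct.

**COROLLARY 3.1 (Consistency).** *Assume (A1)–(A4) and $\log p\le n$. In each case of Theorem 3.2, with the minimum in (3) taken over $\Theta^\circ$ in case (iii),*
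$$\mathrm E|\hat\rho-\rho|\le C\sqrt{\frac{\log p}{n}},\qquad \mathrm E|\hat\Delta-\Delta|_{\max}\le C\min\Big\{\eta,\ \frac{\sqrt{\log p/n}}{\eta\,(|\beta|+e^{-\nu\Lambda})}\Big\}.$$

### 3.3 The Sparsity Threshold

For a parameter set $\Theta'$, define
$$R_n(\Theta')=\inf_{\tilde\Delta}\sup_{\theta\in\Theta'}\mathrm E|\tilde\Delta-\Delta|_{\max},\qquad s_n^*=\frac1{m!}\Big(\frac{\log n}{2\eta}\Big)^m ,$$
where the infimum is over all estimators. Ignoring the data and reporting $\tilde\Delta=0$ has worst-case risk of order $\eta$.

**COROLLARY 3.2 (Threshold and Minimax Exponent).** *Assume (A1)–(A4), and let $n\to\infty$ with $\log p=n^{o(1)}$.*

*(a) Let $\eta$ be fixed. Then $R_n(\Theta_0)\to0$ if $s\le c\,s_n^*$, and $\liminf R_n(\Theta_0)>0$ if $\liminf s/s_n^*>1$.*

*(b) Let $\eta=n^{-o(1)}$ and $s/s_n^*\to\omega\in[0,\infty)$. Let $b=n^{-\iota+o(1)}$ with $\iota\ge0$, or $b=0$ and $\iota=\infty$. Suppose that either $\eta\to0$ and $R_n=R_n(\Theta_b)$, or $m\ge2$ and $R_n=R_n(\Theta^\circ_b)$. Then*
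$$R_n=n^{-\frac12\left(1-\min\{\omega^{1/m},\,2\iota,\,1\}\right)+o(1)}.$$
*If $b=0$, then $R_n/\eta\to0$ for $\omega<1$, and $R_n\asymp\eta$ for $\omega>1$.*

On a planar grid, for example, $s_n^*=(\log n)^2/(8\eta^2)$. Above this threshold, no estimator without instruments improves on the recorded network by more than a constant factor in the worst case.

**REMARK 3.1 (Condition (C2) of CHW).** That condition requires parameters that nearly satisfy the moments, and have no larger $\ell_1$ norm than the truth, to be close to the truth. Fix $\eta$, and take $b=0$ and $\delta=c\eta$ in the proof of Theorem 3.1. The two networks differ by a constant. By (A.9), the residuals of either one, computed from data generated by the other, have covariance matrix $\mathbf I+O(e^{-(1-\gamma)\Lambda})$ in Frobenius norm. Taking the network with the larger $\ell_1$ norm as the truth shows that, for quadratic moments, (C2) cannot hold uniformly with a Lipschitz or Hölder constant polynomial in $s$. This does not conflict with CHW's theorems for linear moments, which assume instrument relevance.

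## References

Beenstock, M. and Felsenstein, D. (2012). Nonparametric estimation of the spatial connectivity matrix using spatial panel data. *Geographical Analysis*, 44.

Bhattacharjee, A. and Jensen-Butler, C. (2013). Estimation of the spatial weights matrix under structural constraints. *Regional Science and Urban Economics*, 43.

*Causal effect identifiability in linear structural causal models with cycles* (2026). arXiv:2612.18781.

Chernozhukov, V., Huang, C. and Wang, W. (2021). Uniform inference on high-dimensional spatial panel networks. arXiv:2105.07424.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34.

de Paula, Á., Rasul, I. and Souza, P. (2025). Identifying network ties from panel data: theory and an application to tax competition. *Review of Economic Studies*. arXiv:1910.07452.

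Drton, M., Foygel, R. and Sullivant, S. (2011). Global identifiability of linear structural equation models. *Annals of Statistics*, 39.

Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Hütter, J.-C. and Rigollet, P. (2019). Estimation rates for sparse linear cyclic causal models. arXiv:1906.03371.

Kelejian, H. H. and Prucha, I. R. (2010). Specification and estimation of spatial autoregressive models with autoregressive and heteroskedastic disturbances. *Journal of Econometrics*, 157.

Kuersteiner, G. M. and Prucha, I. R. (2020). Dynamic spatial panel models: networks, common shocks, and sequential exogeneity. *Econometrica*, 88.

Lewbel, A., Qu, X. and Tang, X. (2024). Ignoring measurement errors in social networks. *Econometrics Journal*, 27.

Li, Y., de Paula, Á. and Wang, W. (2026). Estimating network spillovers under dense measurement error. arXiv:2607.19625.

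Sankararaman, K. A., Louis, A. and Goyal, N. (2019). Stability of linear structural equation models of causal inference. arXiv:1905.06836.

Schulman, L. J. and Srivastava, P. (2016). Stability of causal inference. *Proceedings of UAI*.

Whittle, P. (1954). On stationary processes in the plane. *Biometrika*, 41.

Witten, E. (1982). Supersymmetry and Morse theory. *Journal of Differential Geometry*, 17.

## Appendix A: Detailed Proofs

### A.1 Some Useful Lemmas

Put $c_j=1/\sigma_j$ and $c_j(e)=A_{j,j+e}/\sigma_j$, extended periodically to $j\in\mathbb Z^m$. These numbers lie in a fixed compact subset of $(0,\infty)$. We call $(c_j,(c_j(e))_{e\in\mathcal E})$ *row $j$*. Since $N\ge5$, for $e,f\in\mathcal E$ with $e\perp f$,
$$K_{jj}=c_j^2+\sum_{e\in\mathcal E}c_{j+e}(-e)^2,\tag{A.1}$$
$$-K_{j,j+e}=c_jc_j(e)+c_{j+e}c_{j+e}(-e),\tag{A.2}$$
$$K_{j-e,j+e}=c_j(e)c_j(-e),\tag{A.3}$$
$$K_{j+e,j+f}=c_j(e)c_j(f)+c_{j+e+f}(-e)c_{j+e+f}(-f).\tag{A.4}$$
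For $m=1$, (A.4) and all later steps involving two orthogonal directions are vacuous.

For a pair $\theta,\theta'\in\Theta$, write $\zeta=|K-K'|_{\max}$. Let $\chi(j)\in\{0,1,2\}$ count the members of the pair under which $j$ is misspecified, and call $j$ *clean* if $\chi(j)=0$. The sum of $\chi$ over the torus is at most $2s$. A quantity is *determined to within $\delta$* if its values under $\theta$ and $\theta'$ differ by at most $C\delta$. If the pairwise products of three of the numbers above are determined to within $\delta$, then so are the numbers, because $x_1^2=(x_1x_2)(x_1x_3)/(x_2x_3)$.

**LEMMA A.1 (Propagation).** *For $\theta,\theta'\in\Theta$, we have $|\rho-\rho'|\le C\zeta$ and $|A-A'|_{\max}\le\exp(Cs^{1/m})\,\zeta$.*

*Proof.* Fix a unit and put $q=\lfloor(2s)^{1/m}\rfloor+1$. Take a cube of side $5q\le N$ that contains the unit, and split it into $q^m>2s$ cubes of side 5. One of these is entirely clean. At a clean $j$, (A.3) gives $c_j(e)=K_{j-e,j+e}^{1/2}$. With (A.1), this determines to within $\zeta$ all rows in the central cube of side 3. It also determines $\rho=2m\,c_j(e)/c_j$.

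Now let $Q$ be a box with all sides at least 3, whose rows are determined to within $\delta\ge\zeta$. Fix $e\in\mathcal E$ and consider the adjacent layer $Q'=\{j\notin Q:j+e\in Q\}$. We show that its rows are determined to within $\delta$, with the constant multiplied by a fixed factor.

If $m=1$, then (A.1) at $j+e$ determines $c_j(e)$. Next (A.2) determines $c_j$, and (A.3) determines $c_j(-e)$.

If $m\ge2$, fix $f\perp e$. For every $j\in Q'$, (A.2) determines $c_jc_j(e)$. There are two cases.

* Suppose that $j\pm f\in Q'$. Then (A.4) determines $c_j(e)c_j(f)$ and $c_j(e)c_j(-f)$, and (A.3) determines $c_j(f)c_j(-f)$. This determines $c_j(e)$ and $c_j(\pm f)$, and then $c_j$ and $c_j(-e)$.
* Otherwise, after changing the sign of $f$ if needed, $j+f$ is covered by the first case. Then (A.2) determines $c_jc_j(f)$, and (A.4) determines $c_j(e)c_j(f)$. This determines $c_j$, $c_j(e)$ and $c_j(f)$, and (A.3) gives $c_j(-e)$ and $c_j(-f)$.

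Letting $f$ vary completes the layer. At most $5qm$ layers are needed to reach the fixed unit, and $A_{j,j+e}=c_j(e)/c_j$. ∎

The next lemma concerns the equation that will arise as $\eta\to0$. Let $U$ be uniform on $[0,1]^m$. For a measurable $X:\mathbb R^m\to[0,2]$, define
$$F_X(x)=\mathrm E\,X(x+U),\qquad \mathcal I_X(x,z)=|z-x|_1\int_0^1F_X(x+r(z-x))\,dr .$$
The function $F_X$ takes values in $[0,2]$ and is 2-Lipschitz for $|\cdot|_1$.

**LEMMA A.2 (The Limit Equation).** *Let $V:\mathbb R^m\to\mathbb R^m$ be continuous with $V(0)\neq0$. Let $\mu:\mathbb R^m\to\mathbb R^m$ be measurable with $|\mu(x)|_\infty\le X(x)\le2$ almost everywhere. Suppose that, in the sense of distributions,*
$$\partial_g(V\cdot g)=(\mu\cdot g)(V\cdot g)\quad\text{for all }g\in\mathbb R^m,\tag{A.5}$$
*where $\partial_g=g\cdot\nabla$. Put $\ell(x)=\mathrm E\log|V(x+U)|$ and $M_V(x)=\sup_z|V(z)|e^{-3|x-z|_1}$. Then $V\ne0$ almost everywhere. There is $C_0$, depending only on $m$, such that for all $x,z$,*
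$$\ell(x)\ge\log|V(z)|-2|x-z|_1-\log(m+|x-z|_1)-C_0,\tag{A.6}$$
*and, whenever $T\ge2$ and $|x-z|_1\le T$,*
$$\log M_V(x)\le\log M_V(z)+\mathcal I_X(x,z)+2\log T+C_0 .\tag{A.7}$$

*Proof.* Constants in this proof depend only on $m$. Fix $g$. By (A.5), the continuous function $V\cdot g$ is absolutely continuous on almost every line parallel to $g$, and solves a scalar linear differential equation there. So for almost every $x$,
$$|V(x+g)\cdot g|\ge|V(x)\cdot g|\exp\Big\{-|g|_1\int_0^1X(x+rg)\,dr\Big\}.\tag{A.8}$$
By continuity, $|V(z+g)|\,|g|\ge e^{-2|g|_1}|V(z)\cdot g|$ for all $z$ and $g$. Taking $z=0$ shows that $V$ does not vanish off the hyperplane $V(0)^\perp$.

For a unit vector $w$, the density of $w\cdot U$ is at most $\sqrt m$. Hence $\mathrm E\log|r+w\cdot U|\ge-2\sqrt m$ for every real $r$. Put $g=x+U-z$ in the preceding inequality and take expected logarithms. This gives (A.6). It follows that
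$$\log M_V(x)-C\le\ell(x)\le\log M_V(x)+3m .$$

For (A.7), let $U'$ be an independent copy of $U$, and apply (A.8) at the point $x+U$ with $g=z-x+U'/T$. Write $w=V(x+U)/|V(x+U)|$. Taking expected logarithms gives
$$\ell(x)\le\mathrm E\,\ell(z+U'/T)+\mathrm E\,\mathcal I_X(x,z+U'/T)+\mathrm E\log\frac{|g|}{|w\cdot g|}.$$
The first term is at most $\log M_V(z)+C$, since $\log M_V$ is 3-Lipschitz. The second is at most $\mathcal I_X(x,z)+C$, since $F_X$ is 2-Lipschitz and $|x-z|_1\le T$. For the third, $|g|\le T+m$ and $\mathrm E(\log|w\cdot g|\mid U)\ge-\log T-2\sqrt m$. ∎

### A.2 Proof of Theorem 3.1

*Step 1: a perturbation that leaves the covariance unchanged.* Fix an admissible $\rho$ and put $a=\rho/(2m)$ and $B_0=\mathbf I-\rho W$. Write $k=j+e$, let $P$ be the shift matrix with $P_{l,l+e}=1$, and set $J=(P-P^\top)/(2m)$. Then $|J_{li}|\le W_{li}$. The matrix $J$ is antisymmetric and commutes with the symmetric matrix $B_0$, so $B_0J$ is antisymmetric.

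For any function $\phi$ on the units, let $\Phi=\operatorname{diag}(e^{\phi(l)})$ and define
$$\tilde B=\Phi B_0\Phi^{-1},\qquad H=\rho\,\Phi^{-1}J\Phi^{-1}.$$
Then $\tilde B^\top H=\rho\,\Phi^{-1}B_0J\Phi^{-1}$ is antisymmetric. So $\tilde B+\delta H$ and $\tilde B-\delta H$ have the same Gram matrix for every $\delta$. The entries of $\tilde B$ depend on the increments of $\phi$, whereas those of $H$ depend on its level. A cone-shaped $\phi$ therefore localizes $H$ while changing each weight of $B_0$ by a bounded factor.

*Step 2: localization.* Let $\tau=(1-\gamma/2)\eta$ and $0<\delta\le\min\{\gamma\eta/4,1/2\}$. Let $d(l)$ be the graph distance from $j$ to $l$. Set $\phi(l)=\tau\{d(l)-1\}$ for $l\ne j$, and define $\phi(j)$ by $e^{\phi(j)}-\delta e^{-\phi(j)}=1$. Then $0\le\phi(j)\le\delta\le\tau$. Thus $\phi\ge0$, and $\phi$ changes by at most $\tau$ along each link.

Let $\Pi$ be the coordinate projection onto $\{l:d(l)\le L\}$, and define
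$$B^\pm=\Pi(\tilde B\mp\delta H)+(\mathbf I-\Pi)B_0,\qquad D^\pm=\mathbf I,\qquad\beta^\pm=b .$$
Only units with $d(l)\le L$ can be misspecified. For such a unit $l$ and a neighbor $i$,
$$\frac{A^\pm_{li}}{\rho W_{li}}=e^{\phi(l)-\phi(i)}\Big(1\pm\delta e^{-2\phi(l)}\frac{J_{li}}{W_{li}}\Big).$$
The logarithm of this ratio is at most $\tau+2\delta\le\eta$ in absolute value. All entries of $A^\pm$ off the recorded links vanish. Hence $\theta^\pm\in\Theta_b^\circ$. Also $A^\pm_{jk}=a(e^{\phi(j)}\pm\delta e^{-\phi(j)})$, so
$$\Delta^-_{jk}=0,\qquad\Delta^+_{jk}=2a\delta e^{-\phi(j)}\ge a\delta .$$

*Step 3: distance between the laws.* By Step 1,
$$K^+-K^-=-2\delta(\tilde B^\top\Pi H+H^\top\Pi\tilde B)=2\delta\{\tilde B^\top(\mathbf I-\Pi)H+H^\top(\mathbf I-\Pi)\tilde B\}.$$
The spectral norm of $\tilde B$ is at most 2, and row $l$ of $H$ has squared norm at most $Ce^{-4\tau d(l)}$. We have $4\tau=4(1-\gamma)\eta+2\gamma\eta$ and $\sum_le^{-2\gamma\eta d(l)}\le\coth(\gamma\eta)^m\le C\eta^{-m}$. With (4), this gives
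$$|K^+-K^-|_F\le C\delta\eta^{-m/2}e^{-(1-\gamma)\Lambda},\qquad|B^+-B^-|_F\le C\delta\eta^{-m/2}.\tag{A.9}$$

Let $\lambda_l$ be the eigenvalues of $(K^+)^{-1/2}K^-(K^+)^{-1/2}$. They lie in a fixed compact subset of $(0,\infty)$. The Kullback–Leibler divergence for one period is
$$\frac12\sum_l(\lambda_l-1-\log\lambda_l)+\frac{b^2}2\big|(B^--B^+)(B^+)^{-1}\big|_F^2 .$$
This is at most $C(|K^+-K^-|_F^2+b^2|B^+-B^-|_F^2)$. By (A.9) and Pinsker's inequality, the total variation distance for $n$ periods is at most $C\sqrt n\,\delta\eta^{-m/2}\{b+e^{-(1-\gamma)\Lambda}\}$. Taking $\delta$ to be a small enough multiple of the minimum in the theorem completes the proof. ∎

### A.3 Proof of Theorem 3.2

#### A.3.1 Reduction to the Precision Matrix

We have
$$\Gamma^{-1}=\begin{pmatrix}K&-\beta B^\top D^{-1}\\-\beta D^{-1}B&\mathbf I+\beta^2D^{-1}\end{pmatrix},$$
which has bounded absolute row and column sums. The identity $\Gamma^{-1}-\Gamma'^{-1}=\Gamma^{-1}(\Gamma'-\Gamma)\Gamma'^{-1}$ shows that every entry of $\Gamma^{-1}$ is determined to within $|\Gamma-\Gamma'|_{\max}$. In particular $\zeta\le C|\Gamma-\Gamma'|_{\max}$, and Lemma A.1 gives the claim about $\rho$. Comparing the entries $\beta/\sigma_j^2$ and $\beta A_{jk}/\sigma_j^2$ gives
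$$|\beta|\,|A-A'|_{\max}\le C|\Gamma-\Gamma'|_{\max}.$$
Since $\Delta=A-\rho W$, (5) follows once we prove, in each of the three cases,
$$|A-A'|_{\max}\le C\eta^{-1}e^{\nu\Lambda}\zeta .\tag{A.10}$$

#### A.3.2 Case (iii)

Fix $e\perp f$, and put $g=e+f$, $q_j=c_j(e)c_j(f)$ and $r_j=c_j(-e)c_j(-f)$. By (A.3), $q_jr_j=q'_jr'_j+O(\zeta)$. With $\pi_j=(q_jr_jq'_jr'_j)^{1/2}$, we get $r_j=\pi_j/q_j+O(\zeta)$ and $r'_j=\pi_j/q'_j+O(\zeta)$. Therefore
$$r_j-r_j'=-\Big(\frac{r_jr_j'}{q_jq_j'}\Big)^{1/2}(q_j-q_j')+O(\zeta).$$
By (A2), the square root lies between $e^{-2\eta\chi(j)}$ and $e^{2\eta\chi(j)}$. By (A.4), $q_j+r_{j+g}$ is an entry of $K$. Hence
$$|q_j-q'_j|\le e^{2\eta\chi(j+g)}|q_{j+g}-q'_{j+g}|+C\zeta .\tag{A.11}$$
At a clean unit, $|q_j-q'_j|\le C\zeta$ by (A.3).

Now let $j$ be a unit that is not clean. The cycle $j+\mathbb Zg$ has $N>2L+2$ units and meets a ball of radius $L$ in at most $L+1$ of them. So $\chi$ sums to at most $2L+2$ on the cycle, which therefore contains a clean unit. Walk from $j$ in both directions until the first clean unit. Along one of these walks, with $j$ excluded, $\chi$ sums to at most $L+1$. We may assume that it has direction $g$, since replacing $(e,f)$ by $(-e,-f)$ exchanges $q$ and $r$.

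Before the last step of the walk, the partial sums of $\chi$ are strictly increasing integers. Iterating (A.11) and using (4) gives
$$|q_j-q'_j|+|r_j-r_j'|\le C\zeta\sum_{i=0}^{L+1}e^{2\eta i}\le C\eta^{-1}e^{\Lambda}\zeta .$$
Thus every product $c_j(e)c_j(f)$ with $e\perp f$ is determined to within $\eta^{-1}e^\Lambda\zeta$. By (A.3) so is every $c_j(e)$, and by (A.1) so is every $c_j$. This proves (A.10) with $\nu=1$.

#### A.3.3 A Linear System for the Difference

We turn to case (ii). Replacing $(\rho',\Delta')$ by $(\rho,\rho\Delta'/\rho')$ keeps $\theta'$ in $\Theta$. By Lemma A.1, it changes $A'$ and $K'$ by $O(\zeta)$. We may therefore assume $\rho=\rho'$, and we put $a=\rho/(2m)$. If $\zeta=0$, then (A.10) follows from Lemma A.1. If $\zeta>\eta^2$, it follows from $|A-A'|_{\max}\le C\eta$. From now on, all pairs satisfy
$$\rho=\rho',\qquad0<\zeta\le\eta^2 .$$

For any quantity $x$, write $\bar x=(x+x')/2$ and $\dot x=x-x'$. Define
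$$h_j=\bar c_j\dot c_j,\qquad h_j(e)=\frac{\bar c_j^{\,2}\,\dot c_j(e)}{\bar c_j(e)},\qquad\psi_j(e)=\frac{\bar c_j(e)}{a\,\bar c_j}=:1+\eta\,\xi_j(e).$$
By (A.3), $c_j/c_j'=1+O(\eta)$. So $\psi_j(e)$ is an average of $A_{j,j+e}/a$ and $A'_{j,j+e}/a$ with weights $1/2+O(\eta)$. It follows that
$$|\xi_j(e)|\le(1/2+C\eta)\,\chi(j).\tag{A.12}$$

Define $v(j)\in\mathbb R^m$ by $v_i(j)=\{h_j(e_i)-h_j(-e_i)\}/2$. It vanishes at clean units. We subtract the primed from the unprimed versions of (A.1)–(A.4), using the exact identity $xz-x'z'=\bar x\dot z+\dot x\bar z$. Equation (A.3) gives $h_j(e)+h_j(-e)=O(\zeta)$, so $h_j(e)=v(j)\cdot e+O(\zeta)$. With $g=e+f$, the other three equations become
$$h_j=a^2\sum_{e\in\mathcal E}\psi_{j+e}(-e)^2\,v(j+e)\cdot e+O(\zeta),\tag{A.13}$$
$$\psi_j(e)\{h_j+v(j)\cdot e\}+\psi_{j+e}(-e)\{h_{j+e}-v(j+e)\cdot e\}=O(\zeta),\tag{A.14}$$
$$\psi_j(e)\psi_j(f)\,v(j)\cdot g-\psi_{j+g}(-e)\psi_{j+g}(-f)\,v(j+g)\cdot g=O(\zeta).\tag{A.15}$$
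In particular,
$$|A-A'|_{\max}\le C\Big(\max_j|v(j)|+\zeta\Big).\tag{A.16}$$

We rescale the lattice by $\eta$. Write $X_\eta(x)=\chi(\lfloor x/\eta\rfloor)$, with the integer part taken coordinatewise.

**LEMMA A.3 (Scaling Limit).** *Consider a sequence of pairs, with $N$ and $s$ free to vary, along which $\eta\to0$, $v(0)\neq0$, $\zeta/(\eta|v(0)|)\to0$ and*
$$|v(j)|\le|v(0)|\,e^{3\eta|j|_1}\quad\text{for all }j\in\mathbb Z^m .$$
*Along a subsequence, $v(\lfloor x/\eta\rfloor)/|v(0)|$ converges locally uniformly to a function $V$, and $X_\eta$ converges weak-\* to a function $X$. These limits satisfy the assumptions of Lemma A.2 for some $\mu$. Moreover, $|V(0)|=1$ and $X\ge1$ almost everywhere.*

*Proof.* Divide $v$, $h$ and the error terms in (A.13)–(A.15) by $|v(0)|$. Then $|v(0)|=1$, and the error terms are $o(\eta)$ uniformly in $j$. Write $O^*(\delta)$ for a term bounded by $C\delta e^{3\eta|j|_1}$.

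*Step 1: increments along lines.* By (A.13), $h_j=O^*(1)$. Replacing $\psi$ by 1 in (A.13) and (A.14) gives
$$h_j=a^2\sum_{i=1}^m\{v_i(j+e_i)-v_i(j-e_i)\}+O^*(\eta),$$
$$v_i(j+e_i)-v_i(j)=h_j+h_{j+e_i}+O^*(\eta).$$
Hence $h_j=a^2\sum_i(h_{j-e_i}+2h_j+h_{j+e_i})+O^*(\eta)$. For small $\eta$, we have $4ma^2e^{3\eta}=\rho^2e^{3\eta}/m\le\bar\rho<1$. Taking the supremum of $|h_j|e^{-3\eta|j|_1}$ shows that $h_j=O^*(\eta)$. Together with (A.15), this gives
$$\{v(j+g)-v(j)\}\cdot g=O^*(\eta)\quad\text{for }g=e_i\text{ and }g=e_i\pm e_l,\ l\ne i .\tag{A.17}$$

*Step 2: equicontinuity.* Fix $R$. In this step $|j|_1\le R/\eta$, the integer $r$ satisfies $1\le r\le2/\eta$, and constants may depend on $R$. Summing (A.17) gives $v_i(j+re_i)-v_i(j)=O(r\eta)$ and, for $l\neq i$,
$$(v_i-v_l)(j+re_l)=(v_i-v_l)(j+re_i)+O(r\eta),$$
$$(v_i+v_l)(j-re_l)=(v_i+v_l)(j+re_i)+O(r\eta).$$
Add these two equations and use the bounds along $e_i$ and $e_l$. The result is
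$$v_i(j+re_l)-2v_i(j)+v_i(j-re_l)=O(r\eta).$$
Since $R$ is arbitrary, this also holds at $j+re_l$. So $G(r)=v_i(j+re_l)-v_i(j)$ satisfies $G(r)=G(2r)/2+O(r\eta)$. For $r\le1/\eta$, iterate this $q$ times, where $1\le2^qr\eta<2$. We obtain
$$|G(r)|\le C2^{-q}+Cqr\eta\le Cr\eta\log\{2/(r\eta)\}.$$
By the Arzelà–Ascoli theorem, applied to multilinear interpolants, a subsequence of $v(\lfloor x/\eta\rfloor)$ converges locally uniformly to a continuous $V$ with $|V(0)|=1$.

*Step 3: the limit equation.* Pass to a further subsequence along which $a$ converges, and keep the name $a$ for the limit. We may also assume that the rescaled versions of $\chi$, $\xi(e)$ and $h/\eta$ converge weak-\* on compact sets, to $X$, $\Xi(e)$ and $Z$. Put $\mu_i=\Xi(e_i)-\Xi(-e_i)$. By (A.12), $|\mu|_\infty\le X\le2$ almost everywhere.

Divide (A.13)–(A.15) by $\eta$ and pass to the limit in distributions. Shifts by a bounded number of lattice steps do not affect weak limits. Products of $\xi$ with $v$ converge because $v$ converges locally uniformly. Difference quotients of $v$ converge to derivatives of $V$. Equations (A.13) and (A.14) give
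$$Z=2a^2\sum_{i=1}^m(\partial_iV_i-\mu_iV_i),\qquad2Z=\partial_iV_i-\mu_iV_i\quad(i=1,\dots,m).$$
Thus $Z=4ma^2Z$, so $Z=0$, and (A.5) holds for $g=e_i$. Equation (A.15) gives (A.5) for $g=e_i+e_l$ with $l\ne i$. The difference between the two sides of (A.5) is a quadratic form in $g$, so (A.5) holds for all $g$.

Finally, on a compact set where $V\ne0$, the rescaled $v$ is eventually nonzero, so $X_\eta\ge1$ there. By Lemma A.2, $V\neq0$ almost everywhere. Hence $X\ge1$ almost everywhere. ∎

#### A.3.4 A Local Bound on the Decay

For $x\in\mathbb R^m$, define
$$M(x)=\max_{j\in\mathbb Z^m}|v(j)|\,e^{-3|x-\eta j|_1}.$$
This function is continuous. Write $F=F_{X_\eta}$, $\mathcal I=\mathcal I_{X_\eta}$ and $C_1=3+C_0/\log2$.

**LEMMA A.4.** *For every $T\ge2$ there is $\kappa_T>0$, not depending on $s$ or $N$, with the following property. If $\eta\le\kappa_T$ and $M(x)\ge\zeta/(\kappa_T\eta)$, then $F(x)\ge1/2$ and*
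$$\log M(x)\le\log M(z)+\mathcal I(x,z)+C_1\log T\quad\text{whenever }|z-x|_1\le T .$$

*Proof.* Suppose not. Then there is a sequence of pairs and points $x,z$ with $|z-x|_1\le T$, $\eta\to0$ and $\zeta/\{\eta M(x)\}\to0$, along which one of the conclusions fails. Translate the lattice so that the maximum defining $M(x)$ is attained at $j=0$. Then $M(x)=|v(0)|e^{-3|x|_1}\le|v(0)|$, and
$$|v(j)|/|v(0)|\le e^{3|x-\eta j|_1-3|x|_1}\le e^{3\eta|j|_1}.\tag{A.18}$$
So Lemma A.3 provides limits $V$ and $X$.

We first show that $x$ stays bounded. If not, pass to a subsequence with $|x|_1\to\infty$ and $x/|x|_1\to w$. For fixed $r>0$ and $x'\in\mathbb R^m$, the triangle inequality gives
$$\limsup\,(|x-x'|_1-|x|_1)\le|rw-x'|_1-r .$$
By (A.18), $|V(x')|\le e^{3|rw-x'|_1-3r}$, and so $\ell(rw)\le3m-3r$. But (A.6) gives $\ell(rw)\ge-2r-\log(m+r)-C_0$. These bounds are incompatible for large $r$.

We may therefore assume that $x\to x_\infty$ and $z\to z_\infty$. The functions $F$ are uniformly Lipschitz and converge pointwise to $F_X$, so they converge locally uniformly. Hence $F(x)\to F_X(x_\infty)\ge1$ and $\mathcal I(x,z)\to\mathcal I_X(x_\infty,z_\infty)$. Also
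$$\lim\frac{M(x)}{|v(0)|}=e^{-3|x_\infty|_1}\le M_V(x_\infty),\qquad\liminf\frac{M(z)}{|v(0)|}\ge M_V(z_\infty).$$
Since $C_1\log T>2\log T+C_0$, (A.7) shows that both conclusions hold eventually. This is a contradiction. ∎

#### A.3.5 Cases (ii) and (i)

Choose $T\ge2$ with $2C_1(\log T)/T\le\gamma$. Let $\eta\le\eta_\gamma:=\kappa_T$, and put $\zeta^*=\zeta/(\kappa_T\eta)$. We claim that
$$M(x)\le T^{C_1}e^{(1+\gamma)\Lambda}\zeta^*\quad\text{for all }x.\tag{A.19}$$
If this fails at some $x$, there is $\Lambda'\in(\Lambda,2\Lambda)$ with
$$\log\{M(x)/\zeta^*\}\ge(1+\gamma)\Lambda'+C_1\log T .$$

We show that every ray from $x$ must then pass through many misspecified units. For every $w$ with $|w|_1=1$,
$$\int_0^{2\Lambda'}F(x+rw)\,dr\ge\Lambda'.\tag{A.20}$$
If $M>\zeta^*$ on the whole segment, this follows from $F\ge1/2$. Otherwise, let $r_*$ be the first $r$ with $M(x+rw)=\zeta^*$. On $[0,r_*]$ we have $F\ge1/2$, so $r_*\le2\int_0^{r_*}F(x+rw)\,dr$. Split $[0,r_*]$ into at most $r_*/T+1$ intervals of length at most $T$, and apply Lemma A.4 to each. This gives
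$$\begin{aligned}\log\frac{M(x)}{\zeta^*}&\le\int_0^{r_*}F(x+rw)\,dr+\Big(\frac{r_*}T+1\Big)C_1\log T\\&\le(1+\gamma)\int_0^{r_*}F(x+rw)\,dr+C_1\log T,\end{aligned}$$
which proves (A.20).

Since $0\le F\le2$ and $r^{m-1}$ is nondecreasing, (A.20) implies
$$\int_0^{2\Lambda'}F(x+rw)\,r^{m-1}dr\ge2\int_0^{\Lambda'/2}r^{m-1}dr .$$
Integrating over $w$ in polar coordinates for the $\ell_1$ norm, we get
$$\int_{|z-x|_1\le2\Lambda'}F(z)\,dz\ge2\operatorname{vol}\{z:|z|_1\le\Lambda'/2\}=\frac{2(\Lambda')^m}{m!}>2s\eta^m .$$
On the other hand, $F$ has period $\eta N\ge15\Lambda>4\Lambda'$ in each coordinate. So the domain of integration lies in one period cell. The integral of $F$ over that cell is $\eta^m\sum_j\chi(j)\le2s\eta^m$. This contradiction proves (A.19).

Since $|v(j)|\le M(\eta j)$, (A.16) and (A.19) give (A.10) with $\nu=1+\gamma$. This proves case (ii).

For case (i), use case (ii) with $\gamma=1$ when $\eta\le\eta_1$. When $\eta>\eta_1$, we have $s^{1/m}\le\Lambda/\eta_1$, and Lemma A.1 gives (A.10). ∎

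### A.4 Proofs of the Corollaries

*Proof of Corollary 3.1.* By (3), $|\Gamma(\hat\theta)-\Gamma(\theta)|_{\max}\le2|\hat\Gamma-\Gamma(\theta)|_{\max}$. Each entry of $\hat\Gamma$ is an average of $n$ independent products of Gaussian variables with bounded variances. Bernstein's inequality and a union bound give $\mathrm E|\hat\Gamma-\Gamma(\theta)|_{\max}\le C\sqrt{\log p/n}$. Now apply Theorem 3.2. The bound $C\eta$ holds because $|\Delta|_{\max}\le C\eta$ on $\Theta$. ∎

*Proof of Corollary 3.2.* By Theorem 3.1 with $\alpha=1/2$, every estimator has risk at least $r_n/4$ at one of $\theta^\pm$. Corollary 3.1 gives the upper bounds. By (1),
$$e^{\Lambda}=n^{(s/s_n^*)^{1/m}/2}.$$
For the first claim in (a), use case (i) with $c=(2\nu_0)^{-m}$. If $\liminf s/s_n^*>1$, choose $\gamma$ so that $e^{(1-\gamma)\Lambda}/\sqrt n$ grows at least like a power of $n$. Then $r_n\asymp\eta$ when $b=0$ and $\eta=n^{-o(1)}$. This proves the second claim in (a) and the last claim in (b).

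For the exponent in (b), use case (ii) or (iii) for the upper bound. For each fixed $\gamma$, the constants, the powers of $\eta$ and $\log p$ contribute factors $n^{o(1)}$. Letting $\gamma\downarrow0$ after $n\to\infty$ makes the upper and lower exponents agree. When $b=0$ and $\omega<1$, the exponent is negative, so $R_n/\eta\to0$. ∎

## Appendix B: Supplementary Discussions

**Other recorded networks.** The construction in Section A.2 needs only a symmetric $W$ and an antisymmetric $J$ that commutes with it and satisfies $|J_{li}|\le W_{li}$. It therefore applies to any fixed nonnegative, symmetric, row-normalized and translation-invariant weighting of finite range on a large torus. Examples are queen contiguity and distance bands. One takes $J=W_{jk}(P-P^\top)$, where $P$ is the shift by $k-j$. Theorem 3.1 then holds with constants depending on the weighting and with $\Lambda$ replaced by $2\eta L$, where $L$ is the largest radius of a graph ball with at most $s$ units.

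The geometry matters. Suppose that the graph has bounded degrees, all at least three, and no cycles of length three or four, as for the honeycomb lattice. Then every product $A_{jk}A_{jl}/\sigma_j^2$ over distinct neighbors $k,l$ of $j$ is an entry of $K$. If the weights are bounded below, the three-product identity in Section A.1 and the diagonal of $K$ recover $A$ with a Lipschitz constant that does not depend on $s$.

**Unrecorded links.** Theorem 3.1 applies to any larger class, including one in which $\Delta$ may create links. Theorem 3.2 does not extend to such a class when $\beta=0$ and the variances are unknown. Rotating two rows of $D^{-1/2}B$ by a small angle changes the network at two units and leaves $K$ unchanged.

**Dependent or non-Gaussian data.** Theorem 3.2 is a statement about covariance matrices. For any stationary process with contemporaneous covariance $\Gamma(\theta)$, it bounds the error of (3) in terms of $|\hat\Gamma-\Gamma(\theta)|_{\max}$. The lower bound holds for any class of processes that includes (A4).

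**What remains open.** For fixed $\eta$ and arbitrarily placed errors, we locate the threshold only between $c\,s_n^*$ and $s_n^*$. The constant $\eta_\gamma$ comes from a compactness argument and is not explicit. The upper and lower bounds also differ by powers of $\eta$ and by $\sqrt{\log p}$, which do not affect the exponents in Corollary 3.2.
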